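# No-Regret Learning in Markov Games against Local Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret against the best policy in hindsight in episodic Markov games. An arbitrary opponent can make this regret exponential in the horizon, and known bounds for a changing, unrevealed opponent grow with how much it changes. We show that it suffices to restrict *where* it changes. Call an opponent *local* if after each episode it revises its policy only at the states just visited. The revisions may be large and adversarial, and tabular Q-learning, V-learning and REINFORCE are all local. We give an algorithm with $\tilde O(H^2S\sqrt{ABK})$ regret against every local opponent whose actions are observed. In turn-based games it attains $\tilde O(H^2S\sqrt{AK})$ without observing them, which is optimal in $S$ and $K$ up to logarithms. A variant also tolerates adversarial returns. In contrast, with simultaneous moves and hidden actions, local opponents still force exponential regret. This separates informed from unknown Markov games exponentially.

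## 1 Introduction

In a repeated matrix game, a player can do almost as well as its best fixed action in hindsight, whatever the others do. Multi-agent reinforcement learning has no comparable guarantee. We call regret against the best fixed policy in hindsight the *strong regret*.

Tian et al. (2021) showed that in *unknown* Markov games (MGs), where the opponent's actions are hidden, strong regret is either linear in the number of episodes $K$ or exponential in the horizon $H$. Liu, Wang and Jin (2022) proved a similar bound for *informed* MGs, where those actions are visible. Much of the literature therefore competes only with the minimax value. That benchmark does not ask the learner to exploit a weak opponent or to cooperate with a helpful one.

The opponents in these lower bounds redraw their entire policy in every episode, including at states that play never reached. Tabular model-free learners behave differently: they update the states they have just visited. They may still change greatly, since a greedy learner can switch actions in every episode. Bounds in terms of switches, drift or corruption are then vacuous. This leads to our first question.

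> **Q1.** *Is $\mathrm{poly}\cdot\sqrt K$ strong regret achievable against every opponent that learns along the path of play?*

The second question concerns the observation model. Against the minimax value, both models admit $\sqrt K$ regret (Xie et al., 2020; Liu et al., 2026b). For strong regret against arbitrary opponents, both are intractable.

> **Q2.** *Can seeing the opponent's actions make an intractable problem tractable?*

**Contributions.** We answer both questions for *local* opponents (Definition 1).

- In informed MGs, one algorithm has $\tilde O(H^2S\sqrt{ABK})$ strong regret against every local opponent (Theorem 2). It needs no model of the game or of the opponent, and no bound on the opponent's step size or total change.
- In turn-based games the same algorithm works with hidden actions, and its bound does not depend on $B$. Its dependence on $S$ and $K$ is optimal up to logarithms (Proposition 1).
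- The $\sqrt K$ rate survives when the return function changes adversarially (Theorem 3). One guarantee thus covers local opponents and Markov decision processes (MDPs) with adversarial rewards.
- With hidden actions and simultaneous moves, a local opponent forces exponential regret even in a known game (Theorem 1). To our knowledge, this is the first exponential separation between the two observation models.

| Opponent | Informed | Unknown, turn-based | Unknown, simultaneous |
|---|---|---|---|
| Arbitrary (prior work) | exponential | exponential | exponential |
| Local (this paper) | $\tilde O(H^2S\sqrt{ABK})$ | $\tilde O(H^2S\sqrt{AK})$ | exponential |

The upper bounds are statistical. Our algorithms take exponential time, and polynomial time is impossible unless $\mathsf{NP}=\mathsf{RP}$ (Proposition 1).

### 1.1 Related work

**Regret against the minimax value.** In unknown MGs, Tian et al. (2021) obtained $\tilde O(K^{2/3})$. Appel and Kosoy (2025) obtained $\tilde O(\sqrt K)$ for robust MDPs. Liu et al. (2026a) strengthened the benchmark by confining the opponent, state by state, to policies it actually used, and Liu et al. (2026b) attained $\tilde O(\sqrt K)$ for it. Once the opponent has played each of its actions deterministically at every state, that benchmark is again the minimax value.

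**Strong regret with revealed policies.** The closest positive result is by Liu, Wang and Jin (2022). They obtain $\sqrt K$ strong regret when the opponent's *whole policy* is revealed after every episode. Abbasi-Yadkori et al. (2013) treat revealed transition functions. We observe only the trajectory.

**Opponents with limited change.** Radanovic et al. (2019) obtain $O(K^{\max\{1-3\alpha/7,\,1/4\}})$ in a known game when a revealed policy moves by $O(K^{-\alpha})$ per episode. Bounds for non-stationary MDPs grow with the number of switches or the total variation (Wei and Luo, 2021). Jin et al. (2023) pay additively for the total deviation from a fixed transition function. All these totals can be $\Theta(K)$ for a local opponent. Schlisselberg et al. (2026) limit the number of steps with adversarial transitions, and Erez et al. (2023) require all players to run the same algorithm.

**MDPs with adversarial rewards.** With fixed transitions, $\sqrt K$ regret is due to Jin et al. (2020), and Li and Tsuchiya (2026) give the minimax rate. Theorem 3 borrows the upper occupancy bounds of the former and the implicit exploration analysis of Neu (2015).

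**Replay and delay.** Drawing outcomes in advance is a classical device (Wilson, 1996). Ng and Jordan (2000) evaluate many policies on common outcomes, and Mandel et al. (2016) replay logged transitions from queues. Exponential weights with delays is also well studied (Joulani et al., 2013; van der Hoeven and Cesa-Bianchi, 2022). What we add is that *later* observations give an exact sample of a local opponent's *present* policy, together with control of the resulting delays and correlations.

## 2 Background and problem setup

### 2.1 Markov games: setup and notation

**Model.** An episode has $H$ steps, with disjoint state sets of size at most $S$. In state $s$, the learner picks one of at most $A$ actions $a$, and the opponent simultaneously picks one of at most $B$ actions $b$. The learner receives $r(s,a,b)\in[0,1]$, and the next state is drawn from $\mathbb P(\cdot\mid s,a,b)$. The learner knows neither $r$ nor $\mathbb P$.

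The game has *switching control* if at each state the transition depends on only one player's action, and the learner knows whose. It is *turn-based* if the return at each state also depends only on that player's action.

**Value functions.** A Markov policy assigns a distribution over actions to each state. For Markov policies $\mu$ and $\nu$ of the two players, $V^{\mu,\nu}(s_1)$ is the learner's expected total return from $s_1$.

**Interaction protocol.** Before episode $k$, the opponent chooses a Markov policy $\nu^k$ and an initial state $s_1^k$. It may use the entire past and knowledge of the learner's algorithm. The learner chooses $\mu^k$ using fresh private randomness. It observes the states, its own actions and its returns. In the *informed* setting it also observes each action $b$ after it is played, and in the *unknown* setting it does not.

### 2.2 Problem setup

The strong regret is
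$$
\mathrm{Regret}(K)=\max_{\mu}\sum_{k=1}^K\Big(V^{\mu,\nu^k}(s_1^k)-V^{\mu^k,\nu^k}(s_1^k)\Big),
$$
where $\mu$ ranges over Markov policies. The sum is affine in each $\mu(\cdot\mid s)$ separately. Hence the maximum is attained in the set $\Pi$ of deterministic Markov policies, and $\log|\Pi|\le HS\log A$.

**Definition 1 (Local opponent).** The opponent is *local at $s$* if $\nu^{k+1}(\cdot\mid s)=\nu^k(\cdot\mid s)$ whenever episode $k$ does not visit $s$. It is *local* if this holds at every state.

An algorithm is local if its behavior at $s$ depends only on table entries attached to $s$, and it updates those entries only when $s$ is visited. Examples are optimistic Q-learning (Jin et al., 2018), V-learning (Bai et al., 2020; Tian et al., 2021), tabular softmax REINFORCE, and Q-learning with constant or count-based exploration. Global replanning and parameters shared across states generally violate locality.

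## 3 Statistical hardness against local opponents

Locality alone does not make the problem tractable.

**Theorem 1 (Hardness with hidden actions).** For every $H\ge4$ there is an MG with $A=6$ and $S,B=O(H)$ with the following property. For every $K$ and every algorithm in the unknown setting, even one that knows the game, some local opponent forces
$$
\mathbb E\,\mathrm{Regret}(K)\ \ge\ \tfrac14\min\big\{\lfloor K/(4H)\rfloor,\ 2^{H-4}\big\}.
$$

The opponent repeatedly installs a random parity puzzle, offers it for one episode, and erases it. Being local, it must lead the learner through each state that it erases. An informed learner thereby sees the whole puzzle. With hidden actions, each visit shows the effect of only one of the learner's six actions, which is too little. The proof is in Appendix A.

Three further limits hold even for informed learners.

**Proposition 1.** Consider informed MGs with local opponents.

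1. For infinitely many $S$ there is a turn-based game with $A=2$ and $H=O(\log S)$ whose minimax expected regret is $\Omega(S\sqrt K/\log S)$, once $K$ exceeds a constant multiple of $S^2$.
2. For $H\ge4$, $B\ge2H$ and $K\ge4H$, the minimax expected regret over games with $A=6$ and $S=O(H)$ is $\Omega(\min\{B,K/H,2^H\})$.
3. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm that plays Markov policies has expected regret $\mathrm{poly}(S,A,B,H)\,K^{1-c}$ for a constant $c>0$.

Part 2 shows that some dependence on $B$ is necessary in simultaneous-move games, unlike for regret against the minimax value.

## 4 The Replay algorithm

**Probes.** We break an episode into observable random events, called *probes*.

- In an informed MG, each state $s$ is a probe with outcome $b$. Each triple $(s,a,b)$ is a probe with outcome $(r,s')$.
- In a turn-based MG, each opponent state $s$ is a probe, as is each pair $(s,a)$ at a learner state. The outcome is $(r,s')$.

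Let $N$ be the number of probes, so $N\le HS(1+AB)$ in the first case and $N\le HSA$ in the second. An episode makes each probe at most once. Write $\lambda_x^k$ for the law of the outcome of probe $x$ in episode $k$. Locality gives
$$
\lambda_x^{k+1}=\lambda_x^k\quad\text{unless episode $k$ makes probe $x$.}\tag{4.1}
$$

**Replays.** The *replay of episode $k$ under $\mu\in\Pi$* runs $\mu$ from $s_1^k$. It answers each probe with the first outcome of that probe observed in episodes $k,k+1,\dots$. If no such outcome exists yet, the replay waits.

Let $T_k(\mu)$ be the least $n$ such that the replay can be finished from episodes $k,\dots,k+n-1$. It is $\infty$ if the replay is unfinished after episode $K$. The replay's loss is $f_k(\mu)=1-(\text{its total return})/H$. Given a window length $d$, its *charge* is
$$
c_k(\mu)=\Big(f_k(\mu)+2-\frac{2T_k(\mu)}d\Big)\,\mathbb I\{T_k(\mu)<d\}\ \in[0,3].\tag{4.2}
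$$

> **Algorithm 1: Replay**
>
> **Require:** a power of two $d$. Set $\eta=1/(6d)$ and $C(\mu)=0$ for all $\mu\in\Pi$.
>
> For $t=1,\dots,K$:
> 1. Draw $\mu^t$ from $p_t(\mu)\propto e^{-\eta C(\mu)}$.
> 2. Play $\mu^t$ and record the outcome of every probe made.
> 3. For each $\mu\in\Pi$ and $k\le t$ whose replay has just finished, add $c_k(\mu)$ to $C(\mu)$.

**Intuition behind replay.** By (4.1), the next outcome of a probe has its episode-$k$ law, however late it arrives. A replay therefore samples $\mu$'s return against $\nu^k$ exactly, with no importance weights. Replays also finish quickly on average, because a probe needed by much of the mass of $p_k$ is likely to be made in episode $k$.

**Favoring policies that wait.** A rarely made probe supplies the same outcome to many replays, so their errors are correlated. The term $-2T_k(\mu)/d$ is an exploration bonus that offsets this effect.

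**Theorem 2 (Regret bound).** Let the MG be informed, or unknown and turn-based. For $\delta\in(0,1)$, put $\iota=\log(4KN/\delta)$ and $\Lambda=\log|\Pi|+\iota$. Let $d$ be the largest power of two not exceeding $\max\{1,\sqrt{KN/\Lambda}\}$. Against any local opponent, with probability at least $1-\delta$, Algorithm 1 satisfies
$$
\mathrm{Regret}(K)\le 60\,H\iota\sqrt{KN\Lambda}.
$$
This is $\tilde O(H^2S\sqrt{ABK})$ in informed MGs and $\tilde O(H^2S\sqrt{AK})$ in turn-based MGs.

The game of Theorem 1 thus has $\mathrm{poly}(H)\cdot\tilde O(\sqrt K)$ regret once the opponent's actions are shown, which answers Q2.

**Remark 1 (Occasional global updates).** If locality fails after at most $L$ episodes, the bound increases by $O(HdL)$. Tuning $d$ with $\Lambda+L$ in place of $\Lambda$ gives $O(H\iota\sqrt{KN(\Lambda+L)})$. This covers model-based opponents that replan only when a visit count doubles. The proof is in Appendix B.

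## 5 Adversarial returns and multi-player games

Locality is needed only for the transitions. Suppose that before episode $k$ the opponent also chooses an arbitrary return function $r^k$ with values in $[0,1]$. Values in episode $k$ are computed with $r^k$, and the learner sees only the returns it receives.

**Theorem 3 (Adversarial returns).** A variant of Algorithm 1 has the following guarantees.

1. In an informed MG with a local opponent, $\mathbb E\,\mathrm{Regret}(K)=\tilde O(H^2S^{3/2}A\sqrt{BK})$.
2. In an unknown switching-control MG whose opponent is local at the states it controls, $\mathbb E\,\mathrm{Regret}(K)=\tilde O(H^2S^{3/2}A\sqrt K)$.

The algorithm and proof are in Appendix C. When the opponent controls no state, part 2 is the problem of MDPs with adversarial rewards, bandit feedback and unknown transitions. Tian et al. (2021) asked for a common treatment of that problem and Markov games. Theorem 3 gives one for strong regret, although it does not use V-learning and its polynomial factor exceeds that of specialized algorithms.

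Nothing above uses the opponent's objective. In a multi-player general-sum MG, the other players can be merged into one opponent, which is local if each of them is.

**Corollary 4.** Theorems 2 and 3 hold for any one player of a general-sum MG whose other players are local, with $B$ the number of their joint actions. The bounds for turn-based and switching-control games do not otherwise depend on the number of players or on their action sets.

## 6 Proof of Theorem 2

The claim is trivial if $K\le N\Lambda$. Otherwise $1\le d\le K$ and $\frac12\sqrt{KN/\Lambda}<d\le\sqrt{KN/\Lambda}$. We use three lemmas, proved in Appendix B.

Let $\mathcal F_k$ contain all choices and observations of both players before episode $k$, together with $\nu^k$ and $s_1^k$ but not $\mu^k$. No probes are made after episode $K$, and $\mathcal F_t=\mathcal F_{K+1}$ for $t>K$.

**Lemma 1 (Hidden tables).** The interaction can be realized together with tables $\omega^k=(\omega^k(x))_x$ such that:

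- given $\mathcal F_k$, the policy $\mu^k$ and the entries $\omega^k(x)$ are independent, with laws $p_k$ and $\lambda_x^k$;
- the first outcome of $x$ observed in episodes $k,k+1,\dots$ is $\omega^k(x)$.

Running $\mu$ on $\omega^k$ defines its loss $f_k(\mu)$ and its set of probes $X_k(\mu)$, even if the replay never finishes. Moreover,
$$
\bar f_k(\mu):=\mathbb E[f_k(\mu)\mid\mathcal F_k]=1-V^{\mu,\nu^k}(s_1^k)/H.
$$
Put $\tau_k(\mu)=\min\{T_k(\mu),d\}$ and $W=\sum_k\langle p_k,\tau_k\rangle$. Let $\mathcal G_k=\sigma(\mathcal F_k,\omega^1,\dots,\omega^k)$.

**Lemma 2 (Waiting).** With probability at least $1-\delta/4$, we have $W\le3KN\iota$.

**Lemma 3 (Reuse of outcomes).** With probability at least $1-\delta/4$, every $\mu\in\Pi$ satisfies
$$
\sum_k\big(f_k(\mu)-\bar f_k(\mu)\big)\le\frac2d\sum_k\tau_k(\mu)+d\Lambda\iota .
$$

**Charges are optimistic.** Checking the cases $T_k<d$ and $T_k\ge d$ in (4.2) gives
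$$
f_k+2-3\tau_k/d\ \le\ c_k\ \le\ f_k+2-2\tau_k/d.\tag{6.1}
$$
With Lemma 3, every $\mu$ therefore satisfies
$$
\sum_kc_k(\mu)\le\sum_k\bar f_k(\mu)+2K+d\Lambda\iota.\tag{6.2}
$$

**Delays are cheap.** Let $\tilde p_k(\mu)\propto\exp(-\eta\sum_{i\le k}c_i(\mu))$, with normalizer $\tilde\Phi_k$. Jensen's inequality gives
$$
\log(\tilde\Phi_{k-1}/\tilde\Phi_k)=\log\langle\tilde p_k,e^{\eta c_k}\rangle\ge\eta\langle\tilde p_k,c_k\rangle .
$$
Summing over $k$,
$$
\sum_k\langle\tilde p_k,c_k\rangle\le\min_\mu\sum_kc_k(\mu)+\frac{\log|\Pi|}{\eta}.\tag{6.3}
$$

Let $n_k(\mu)=|\{i\le k:\tau_i(\mu)>k-i\}|$. At the start of episode $k$, at most $n_k(\mu)$ nonzero charges among $c_1(\mu),\dots,c_k(\mu)$ have not yet been added. Also, $\tilde\Phi_k$ is at most the normalizer of $p_k$. Thus $\tilde p_k(\mu)\ge p_k(\mu)(1-3\eta n_k(\mu))$, and
$$
\langle p_k,c_k\rangle\le\langle\tilde p_k,c_k\rangle+9\eta\langle p_k,n_k\rangle.\tag{6.4}
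$$

If $0\le k-i<d$, each policy receives fewer than $2d$ nonzero charges during episodes $i,\dots,k-1$. Its weight is therefore multiplied by a number in $[e^{-1},1]$, so $p_k\le e\,p_i$. It follows that $\sum_k\langle p_k,n_k\rangle\le eW$.

**Regret bound.** Combine (6.1)–(6.4), use $3+3e/2\le8$, and apply Lemma 2. For every $\mu$,
$$
\sum_k\langle p_k,f_k\rangle-\sum_k\bar f_k(\mu)\le\frac{8W}d+6d\log|\Pi|+d\Lambda\iota\le55\,\iota\sqrt{KN\Lambda}.
$$
It remains to compare $\langle p_k,f_k\rangle$ with $\bar f_k(\mu^k)$. The terms $\bar f_k(\mu^k)-f_k(\mu^k)$ are martingale differences for the filtration $\sigma(\mathcal F_k,\mu^k)$. The terms $f_k(\mu^k)-\langle p_k,f_k\rangle$ are martingale differences for $\mathcal G_k$. Each term has conditional range one. By the Azuma–Hoeffding inequality, each of the two sums is at most $\sqrt{K\iota}$ with probability at least $1-\delta/4$. Adding them and multiplying by $H$ proves the theorem. ∎

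## 7 Conclusion and future work

In informed and turn-based games, the statistical hardness of strong regret requires changes made off the path of play. Changes on the path, of any size, are compatible with $\sqrt K$ regret. With simultaneous moves this conclusion depends on observing the opponent's actions. Two questions remain.

**Sharp rates.** The optimal dependence on $H$, $A$ and $B$ is open. In particular, our lower bounds allow $B$ to enter only additively.

**Function approximation.** An opponent with shared parameters changes its behavior at unvisited states. It would be valuable to find a notion of locality in feature space that still permits a replay argument.

## Appendix A. Proofs of the lower bounds

All constructions use the following device. Take a game in which the opponent acts at $M$ states, and add a new initial state $o$. At $o$ the opponent chooses either *play*, which starts the original game, or *service $s$*, which leads along a private zero-return corridor to $s$. The game then continues from $s$. This adds one step and at most $M$ states per step.

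Every episode visits $o$, so a local opponent may choose freely there. After servicing $s$, it may also change its policy at $s$.

### A.1 Proof of Theorem 1

**The game.** Let $m=H-2$. The states are $(i,z)$ with $i\in[m+1]$ and $z\in\{0,1\}$, and play starts at $(1,0)$. For $i\le m$, the learner picks $a\in[6]$ and the opponent picks $y\in\{0,1\}^6$. The return is zero and the next state is $(i+1,z\oplus y(a))$. In layer $m+1$ the opponent picks a bit, which is the return. Add the device above. Call a state *blank* if the opponent plays the all-zero action there. Initially all these states are blank.

**The opponent.** Fix a key $x\in[6]^m$. The opponent runs $n=\min\{\lfloor K/(4H)\rfloor,2^{m-2}\}$ cycles and afterwards leaves every state blank. In each cycle it draws independent uniform $y_1,\dots,y_m$ and sets $z^*=\bigoplus_iy_i(x_i)$. It then proceeds as follows.

1. *Install.* Service the states in increasing order of layer. After servicing $(i,z)$, set its action to $y_i$ if $i\le m$, and to $\mathbb I\{z=z^*\}$ if $i=m+1$.
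2. *Play* one episode.
3. *Erase.* Service the states in decreasing order of layer, making each blank after its service.

This opponent is local, and a cycle takes $4m+5\le4H$ episodes.

In a service episode all policies have the same value, because either the target lies in the last layer or the last layer is blank. In every play episode, the policy that picks $x_i$ in layer $i$ earns $1$.

**What the learner sees.** Installation episodes meet only blank states. An erasing episode meets only blank states after its target. Each cycle therefore reveals $z^*$ and at most three entries of each $y_i$: one during play and two during erasure.

Let $P_x$ be the law of the learner's transcript. Let $P_0$ be its law when each $z^*$ is replaced by an independent fair bit. Let $E_x$ be the event that some cycle reveals all of $y_1(x_1),\dots,y_m(x_m)$.

The bit $z^*$, together with any set of entries that omits a key entry, is uniformly distributed. Every transcript outside $E_x$ thus has the same probability under $P_x$ and $P_0$, and so $\mathrm{TV}(P_x,P_0)\le P_0(E_x)$. Since $P_0$ does not depend on $x$, averaging over a uniform key gives
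$$
\mathbb E_x\,\mathrm{TV}(P_x,P_0)\le n\,(3/6)^m\le1/4.
$$
Under $P_0$, each play episode has expected return $1/2$. For some key, the expected total return in the play episodes is therefore at most $3n/4$. The expected regret is at least $n/4$. ∎

### A.2 Proof of Proposition 1

**Part 1.** We use the following fact from the proof of Theorem 5.1 of Auer et al. (2002). For $T\ge n\ge2$ there is an $\varepsilon>0$ such that, if one uniformly chosen arm among $n$ Bernoulli arms has mean $\frac12+\varepsilon$ and the rest have mean $\frac12$, every algorithm has expected regret $\Omega(\sqrt{nT})$ against that arm in $T$ rounds.

Let $n=2^m$. The game has $m$ levels, each with $2n$ learner states of two actions. Each state–action pair leads to its own opponent state. From there the opponent selects a state of the next level or, after the last level, one of $n$ *arms*. An initial opponent state selects the state of the first level. At an arm, the opponent's bit is the return, and all other returns are zero. There are $M=O(nm)$ opponent states, so after adding the device we may take $S=\Theta(nm)$ and $H=O(m)$.

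The opponent runs $n$ phases. Each begins with $M$ service episodes, treating the arms last. These wire a complete binary decision tree whose leaves are the arms, and install the bandit instance above with a fresh uniform good arm. The tree avoids every learner state on the path to an earlier phase's good arm. This is possible because fewer than $n$ states per level are excluded. Then $T=\lfloor K/n\rfloor-M$ play episodes follow. Any leftover episodes extend the last phase.

The paths to the good arms share no learner state, so one Markov policy follows them all. Given the past and the wiring, each phase is a fresh $n$-armed bandit. A service episode contributes at least $-1$ to the regret. The expected regret is thus at least $n(\Omega(\sqrt{nT})-M)$. This is $\Omega(n\sqrt K)$ once $K$ exceeds a large constant multiple of $S^2$.

**Part 2.** In Section A.1, use $n=\min\{B-1,\lfloor K/(4H)\rfloor,2^{H-4}\}$ cycles. Draw all vectors $y_i$ in advance and make them part of the unknown transition function. In layers $i\le m$, the opponent's action is now a label: $0$ for blank, or the index of the cycle. Observing it reveals nothing new, so the same argument gives expected regret at least $n/4$ for some fixed game.

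**Part 3.** We adapt the 3-SAT reduction of Liu, Wang and Jin (2022). Given a formula with $m$ variables and $J$ clauses, let each of $m+1$ layers have two states, *unsatisfied* and *satisfied*. In the unsatisfied state of layer $i\le m$, the learner picks a truth value. The opponent's action specifies which value, if any, leads to the satisfied state. Satisfied states lead to satisfied states, and at the last one the opponent picks the return. All other returns are zero.

Each cycle installs a uniformly random clause with final return $1$, plays once, and erases it, in the order used in Section A.1. Service episodes again contribute zero regret. Installation meets only blank states, so the learner's policy in the play episode is independent of the clause. Its value, averaged over the clause, is the expected fraction of clauses satisfied by the assignment sampled from its actions at the unsatisfied states.

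If the formula is satisfiable, the assumed regret bound makes the average of this fraction at least $1-1/(2J)$ for some polynomial $K$. The assignment from a random cycle then satisfies the formula with probability at least $1/2$. Hence 3-SAT is in $\mathsf{RP}$. ∎

## Appendix B. Proofs for the Replay algorithm

### B.1 Proof of Lemma 1

Draw the entries $\omega^1(x)\sim\lambda_x^1$ independently. In episode $k$, answer each probe by reading $\omega^k$. Neither player sees unread entries. After the opponent chooses $\nu^{k+1}$, redraw each entry that was read, independently from $\lambda_x^{k+1}$, and keep the others. The second claim is immediate.

We prove the first claim by induction. Given $\mathcal F_k$ and $\mu^k$, the event that episode $k$ makes a specified sequence of probes with specified outcomes constrains only those entries. Conditionally on the episode, the unread entries therefore remain independent with laws $\lambda_x^k$. By (4.1), these laws equal $\lambda_x^{k+1}$. The players' next choices use only their observations and fresh randomness, so conditioning on them changes nothing. This proves the first claim. It also shows that the construction has the law of the original interaction. ∎

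### B.2 Proof of Lemma 2

Let $q_k(x)=p_k\{\mu:x\in X_k(\mu)\}$. Given $\mathcal G_k$, the policy $\mu^k$ still has law $p_k$. So $q_k(x)$ is exactly the conditional probability that episode $k$ makes probe $x$.

Let $U_{i,t}(x)$ indicate that none of episodes $i,\dots,t$ makes probe $x$. Since $e^q(1-q)\le1$, the process
$$
U_{i,t}(x)\exp\Big(\sum_{k=i}^tq_k(x)\Big),\qquad i\le t\le K,
$$
is a nonnegative supermartingale with initial value $1$. Apply Ville's inequality and a union bound over $i$ and $x$. With probability at least $1-KNe^{-\iota}=1-\delta/4$, the sum of $q_k(x)$ over any interval of episodes that never makes probe $x$ is at most $\iota$.

A replay is unfinished only if one of its probes has not been made. Hence, for $n\ge1$,
$$
p_k\{T_k>n\}\le\sum_xq_k(x)\,U_{k,k+n-1}(x).\tag{B.1}
$$
Grouping terms by $t=k+n-1$ gives
$$
W=\sum_k\sum_{n=0}^{d-1}p_k\{T_k>n\}\le K+\sum_{t\le K+d}\ \sum_x\ \sum_{k\le\min\{t,K\}}q_k(x)\,U_{k,t}(x).
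$$
Each innermost sum runs over an interval without probe $x$, so it is at most $\iota$. Thus $W\le K+2KN\iota\le3KN\iota$. ∎

### B.3 Proof of Lemma 3

Fix $\mu$, omit it from the notation, and write $d=2^J$. Let $M_{k,n}=\mathbb E[f_k\mid\mathcal F_{k+n}]\in[0,1]$. The event $\{T_k\le n\}$ belongs to $\mathcal F_{k+n}$, and on it $f_k$ is already determined. For $0\le j<J$, put
$$
D_{k,j}=M_{k,2^{j+1}-1}-M_{k,2^j-1},\qquad I_{k,j}=\mathbb I\{T_k\ge2^j\}.
$$
Since $f_k-M_{k,d-1}\le\mathbb I\{T_k\ge d\}\le\tau_k/d$, telescoping gives
$$
f_k-\bar f_k\le\frac{\tau_k}d+\sum_{j<J}D_{k,j}.\tag{B.2}
$$

Given $\mathcal F_{k+2^j-1}$, the indicator $I_{k,j}$ is known. The variable $D_{k,j}$ has conditional mean zero and lies in an interval of length $I_{k,j}$. It is also $\mathcal F_{(k+2^j)+2^j-1}$-measurable. Hence the $D_{k,j}$ form a martingale difference sequence as $k$ runs through any residue class $R$ modulo $2^j$.

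Set $\theta=2^{j+2}/d$. Hoeffding's lemma and Markov's inequality show that, with probability at least $1-e^{-\Lambda}$,
$$
\sum_{k\in R}D_{k,j}\le\frac\theta8\sum_{k\in R}I_{k,j}+\frac\Lambda\theta .
$$
There are fewer than $d$ pairs $(j,R)$. These bounds therefore hold for all of them and all $\mu$, except with probability at most $d|\Pi|e^{-\Lambda}\le\delta/4$. Summing them and using $\sum_{j<J}2^jI_{k,j}\le2\tau_k$ gives
$$
\sum_k\sum_{j<J}D_{k,j}\le\frac1d\sum_k\tau_k+\frac{dJ\Lambda}4 .
$$
Combine this with (B.2) and $J\le\log_2K\le2\iota$. ∎

### B.4 Proof of Remark 1

Whenever locality fails, add the entire old table to the filtration and redraw all entries. Define $T_k(\mu)$ as the number of episodes needed to make every probe in $X_k(\mu)$. The first claim of Lemma 1 and the proofs of Lemmas 2 and 3 remain valid.

For all but $dL$ values of $k$, no failure occurs between episodes $k$ and $k+d-1$. For those $k$, the algorithm's charges and truncated delays equal $c_k$ and $\tau_k$. For the other $k$, they still lie in $[0,3]$ and $[1,d]$. In Section 6, each sum of charges therefore changes by at most $3dL$, and $W$ grows by at most $d^2L$. The regret grows by $O(HdL)$. ∎

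## Appendix C. Replay with adversarial returns

### C.1 The algorithm

Include $r^k$ in $\mathcal F_k$ and remove returns from the outcomes of probes. For a switching-control game, use the probes of the turn-based case. The table entry at an opponent-controlled state is $(b,s')$. The learner sees $s'$, which is all a replay needs. At every other state, the opponent's action is an extra table entry that is not a probe. It is redrawn in every episode and is included in $\mathcal F_{k+1}$ whether or not it was read. The proofs of Lemmas 1–3 then apply unchanged.

Let $Z_k(\mu)$ be the set of $H$ state–action pairs that $\mu$ visits on $\omega^k$. Put $\ell_k(s,a)=(1-r^k(s,a,b))/H$, where $b$ is the table's action at $s$. Then $f_k(\mu)=\sum_{z\in Z_k(\mu)}\ell_k(z)$. A finished replay reveals $Z_k(\mu)$, but $\ell_k$ is observed only at the pairs $z_1^k,\dots,z_H^k$ actually visited.

For $0\le n\le d$, the following quantities are known after episode $k+n-1$:
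$$
u_{k,n}(z)=p_k\{\mu:T_k(\mu)>n\text{ or }z\in Z_k(\mu)\},
$$
$$
\hat f_{k,n}(\mu)=\mathbb I\{T_k(\mu)\le n\}\sum_h\frac{\ell_k(z_h^k)\,\mathbb I\{z_h^k\in Z_k(\mu)\}}{u_{k,n}(z_h^k)+1/d},
$$
$$
c_{k,n}(\mu)=\hat f_{k,n}(\mu)+\big(2-2T_k(\mu)/d\big)\,\mathbb I\{T_k(\mu)\le n\}.
$$
The charge $c_{k,n}$ is nonnegative and nondecreasing in $n$. Its final value is $c_k:=c_{k,d}=\hat f_{k,d}+2-2\tau_k/d$. The algorithm draws $\mu^t$ from
$$
p_t(\mu)\propto\exp\Big(-\eta\sum_{k<t}c_{k,\min\{t-k,d\}}(\mu)\Big),\qquad\eta=\frac1{20d}.
$$
Take $\delta=1/K$ in the definitions of $\iota$ and $\Lambda$. Let $d$ be the largest power of two not exceeding $\max\{1,\sqrt{SAKN/\Lambda}\}$.

### C.2 Proof of Theorem 3

We prove $\mathbb E\,\mathrm{Regret}(K)=O(H\iota\sqrt{SAKN\Lambda})$, which gives both parts. We may assume $K>SAN\Lambda$, so that $d\le K$.

Let $\rho_k(z)=p_k\{\mu:z\in Z_k(\mu)\}$. This is the probability of visiting $z$ given $\mathcal G_k$. Define
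$$
\hat f_k(\mu)=\sum_h\frac{\ell_k(z_h^k)\,\mathbb I\{z_h^k\in Z_k(\mu)\}}{\rho_k(z_h^k)+1/d}\ \ge\ \hat f_{k,n}(\mu).
$$
Always $\hat f_k\le d$ and $\langle p_k,\hat f_k\rangle\le1$. Write $\mathbb E_k$ for expectation given $\mathcal G_k$. Direct calculation, with Cauchy–Schwarz for the last bound, gives
$$
\mathbb E_k\hat f_k(\mu)\le1,\qquad
\mathbb E_k\langle p_k,\hat f_k\rangle\ge\langle p_k,f_k\rangle-\frac{SA}d,\qquad
\mathbb E_k\langle p_k,\hat f_k^{\,2}\rangle\le SA.\tag{C.1}
$$

**Charges are optimistic.** For $y\in[0,1]$ and $\rho>0$, we have $\frac{y/d}{\rho+1/d}\le\log(1+\frac y{d\rho})$. Apply this with $y=H\ell_k(z)$, and use Jensen's inequality over the $H$ pairs $z\in Z_k(\mu)$. We obtain $\mathbb E_k\,e^{\hat f_k(\mu)/d}\le1+f_k(\mu)/d$. Hence, with probability at least $1-e^{-\iota}$, every $\mu$ satisfies $\sum_k\hat f_k(\mu)\le\sum_kf_k(\mu)+d\Lambda$.

Combine this with Lemma 3. The failure events have total probability at most $1/K$, and $\hat f_k\le d$, so
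$$
\mathbb E\min_\mu\sum_kc_k(\mu)\le\mathbb E\min_\mu\sum_k\bar f_k(\mu)+2K+O(d\Lambda\iota).\tag{C.2}
$$

**Little charge is outstanding.** Let $g_{k,n}=\hat f_k-\hat f_{k,n}+2\,\mathbb I\{T_k>n\}$. It is nonincreasing in $n$ and is at least $c_k-c_{k,n}$.

Put $m=p_k\{T_k>n\}$, and abbreviate $u=u_{k,n}(z)$ and $\rho=\rho_k(z)$. The finished replays through $z$ have mass $u-m$. Since $u\ge\rho$,
$$
\frac{\rho}{\rho+1/d}-\frac{u-m}{u+1/d}\le\min\{1,m/\rho\}.
$$
Also $m\le\min\{1,m/\rho\}$. By (B.1), for $n\ge1$,
$$
\langle p_k,g_{k,n}\rangle\le3\sum_xY_k(x)\,U_{k,k+n-1}(x),\qquad
Y_k(x):=\frac1H\sum_h\min\Big\{1,\frac{q_k(x)}{\rho_k(z_h^k)}\Big\}.
$$
We have $Y_k(x)\le1$ and $\mathbb E_kY_k(x)\le SA\,q_k(x)$. Since $e^y\le1+2y$ on $[0,1]$,
$$
\mathbb E_k\big[e^{Y_k(x)/(2SA)}\,U_{k,k}(x)\big]\le1+\frac{\mathbb E_kY_k(x)}{SA}-q_k(x)\le1.
$$
The argument of Lemma 2 now applies with $Y_k(x)/(2SA)$ in place of $q_k(x)$. It shows that $W':=\sum_k\sum_{n=1}^d\langle p_k,g_{k,n}\rangle$ is at most $12SAKN\iota$, except with probability at most $1/K$. Always $W'\le3Kd$ and $W\le Kd$. Thus
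$$
\mathbb EW'+\mathbb EW=O(SAKN\iota).\tag{C.3}
$$
Monotonicity gives $\sum_k\langle p_k,g_{k,d}\rangle\le W'/d$. With (C.1) and (C.3),
$$
\mathbb E\sum_k\langle p_k,c_k\rangle\ge\mathbb E\sum_k\langle p_k,f_k\rangle+2K-O(SAKN\iota/d).\tag{C.4}
$$

**Delays are cheap.** We first show by induction on $t$ that $p_t\le2p_k$ whenever $0\le t-k\le d$. Let $\Phi_t$ be the normalizer of $p_t$. By Jensen's inequality, $\log(\Phi_v/\Phi_{v+1})$ is at most $\eta$ times the $p_v$-average of the charges added in episode $v$. These charges belong to episodes $i\in(v-d,v]$, and for $v<t$ we have $p_v\le2p_i$ by induction. Since $\langle p_i,c_i\rangle\le3$,
$$
\log(\Phi_k/\Phi_t)\le2\eta\sum_{k-d<i<t}\langle p_i,c_i\rangle\le12\eta d<\log2.
$$
Unnormalized weights only decrease, so $p_t\le2p_k$.

Define $\tilde p_t$ from the final charges, as in Section 6. The argument for (6.4) gives
$$
\langle p_t,c_t\rangle\le\langle\tilde p_t,c_t\rangle+\eta\Big\langle p_t,\ (\hat f_t+2)\Big(\hat f_t+2+\sum_{t-d<k<t}g_{k,t-k}\Big)\Big\rangle .
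$$
Each $g_{k,t-k}$ is $\mathcal G_t$-measurable. By (C.1), (C.3) and $p_t\le2p_k$, the last terms have expected sum at most
$$
\eta\big((SA+8)K+6\,\mathbb EW'\big)=O(SAKN\iota/d).
$$

**Regret bound.** Combine this with (6.3), (C.2) and (C.4), and use $\mathbb E\bar f_k(\mu^k)=\mathbb E\langle p_k,f_k\rangle$. We obtain
$$
\frac{\mathbb E\,\mathrm{Regret}(K)}H=O\Big(d\Lambda\iota+\frac{SAKN\iota}d\Big)=O\big(\iota\sqrt{SAKN\Lambda}\big).\qquad∎
$$
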